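# How many passes does it take to shrink a positive example?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular pattern is a string of constants and pairwise distinct variables. The procedure FindShortest of Matsumoto and Shinohara turns a positive example of such a pattern into a shortest one. It scans the example from left to right, deletes each symbol whose deletion the membership oracle accepts, and repeats until nothing changes. For an example of length $m$, they bounded the number of queries by $m^2$. We show that, over every alphabet with at least two symbols, the worst case is $(1+o(1))\sqrt{\frac12 m\ln m}$ passes and $(1+o(1))\sqrt{\frac12 m^3\ln m}$ queries. We also determine the worst-case number of queries, with its leading constant, for patterns of length $n$ whenever $n$ and $(m-n)/\sqrt n$ tend to infinity. If the constant parts have length at most a fixed $l\ge4$ ($l\ge 6$ for a binary alphabet), the worst case is $\log_{(l-1)/(l-2)}m+O(1)$ passes. Finally, we give a necessary and sufficient condition, decidable in polynomial time, for one pass to suffice on all positive examples of a regular pattern.

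## 1 Introduction

We study the cost of shortening a positive example of a pattern language [1] by membership queries [2]. Marron [4] considered learners that start from one positive example. Matsumoto and Shinohara [5] divided the work of such a learner into finding a shortest positive example and then locating the variables in it. For regular patterns the second task takes one query per symbol, so the first is the main one.

Their procedure Shrink makes one pass over the example and tries to delete each symbol once. They observed that a pass can stop short of a shortest example, because a deletion may create a new occurrence of a constant part of the pattern. Their procedure FindShortest therefore repeats Shrink until the string is stable. They bounded its number of queries by $m^2$, where $m$ is the length of the example. They also showed that one pass is enough for the patterns they call non-critical, which include those whose constant parts have length at most 3.

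Matsumoto, Uchida, Shoudai, Suzuki and Miyahara [6] later gave a different learner for regular patterns that uses linearly many queries. Our subject is the deletion loop itself, and we do not propose a learner faster than theirs. The loop uses no knowledge of the target class, and it is the simplest way to reach what is called a 1-minimal input in delta debugging [8]. Iterating such a reduction to a fixed point has been evaluated experimentally by Vince and Kiss [7]. For arbitrary languages the quadratic bound is tight: on the set of prefixes of $abab\cdots$, each pass removes only the last symbol. For regular pattern languages we know of no earlier improvement of the quadratic bound for this loop, and of no superlinear lower bound.

We ask how many times in a row Shrink can fail. The answer is about $\sqrt{\frac12m\ln m}$, for the following reason. In one pass, the surplus symbols lying to the right of a constant part are carried to its left. A constant part of length $\ell$ destroys at least a fraction $1/\ell$ of what it carries. Long constant parts thus preserve the surplus well, but a pattern has room for only a few of them. Balancing the two effects gives an upper bound. To attain it, we need constant parts that lose almost as little as possible, each of which produces exactly the input that the next one needs.

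In Section 3 we describe one pass exactly. This also characterizes the patterns for which one pass always suffices, and so supplies the necessary condition asked for in [5, Section 6]. In Section 4 we prove the upper bounds. In Section 5 we match them, including the leading constants, with two constant symbols. Section 6 treats constant parts of bounded length.

## 2 Preliminaries

Let $\Sigma$ be a fixed finite alphabet containing distinct symbols $a$ and $b$, and let $\varepsilon$ be the empty string. We write $w[i]$ for the $i$-th symbol of $w$, $w[:i]$ for the prefix ending there, and $w[i:]$ for the suffix starting there. A string *contains* $p$ if $p$ is a contiguous substring of it. A *run* is a maximal substring consisting of one repeated symbol.

The set $\mu\Pi$ of *regular patterns* consists of the nonempty strings of constants and variables in which no variable is repeated. The language $L(\pi)$ is obtained by substituting nonempty strings over $\Sigma$ for the variables. We put $L(\varepsilon)=\{\varepsilon\}$. The maximal constant substrings of $\pi$ are its *components*, and $\mu\Pi[l]$ is the set of regular patterns whose components have length at most $l$.

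A pattern without variables has only one positive example, so we disregard it. Every other regular pattern has the form
$$\pi=u\,X_0\,p_1X_1\cdots p_rX_r\,v, \tag{1}$$
where $r\ge0$, $u,v\in\Sigma^*$, $p_j\in\Sigma^+$, and each $X_j$ is a nonempty string of variables. We call $p_1,\dots,p_r$ the *inner components*.

A *pass* over $w\in L$ is one execution of Shrink with the membership oracle of $L$. Its state is written $A\mid B$, where $A$ has been kept and $B$ is unread. It starts at $\varepsilon\mid w$. In the state $A\mid cB$, with $c\in\Sigma$, it asks whether $AB\in L$. It moves to $A\mid B$ if so, and to $Ac\mid B$ otherwise. After $|w|$ queries it returns the kept string.

Let $|\pi|=n$ and $w\in L(\pi)$. Let $w_t$ be the string after $t$ passes, and call $\delta_t=|w_t|-n$ its *surplus*. If $\delta_t>0$, some variable has an image of length at least 2, so some symbol can be deleted and $\delta_{t+1}<\delta_t$ (cf. [5, Lemma 1]). Define
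$$P(\pi,w)=\min\{t:\delta_t=0\},\qquad Q(\pi,w)=\sum_{t=0}^{P(\pi,w)}(n+\delta_t).$$
FindShortest makes $P(\pi,w)$ passes that change the string and one that does not. It asks $Q(\pi,w)$ queries in all.

Let $P(n,m)$ and $Q(n,m)$ be the maxima over $\pi\in\mu\Pi$ with $|\pi|=n$ and $w\in L(\pi)$ with $|w|\le m$. Let $P(m)$ and $Q(m)$ be their maxima over $n\le m$. For $m>n$ we use the abbreviations
$$\Delta=m-n,\qquad U=\ln\frac{\Delta}{\sqrt n},\qquad J=n^2U+\frac{\Delta^2}{2}.$$

## 3 Describing one pass of Shrink

We begin with a single component.

**Definition 1.** Let $p\in\Sigma^+$. A string $G$ is *admissible* for $p$ if $p$ occurs in $pG$ only as a prefix. For such $G$, the *$p$-pass on $G$* is the pass over $pG$ with the oracle of $\Sigma^*p\Sigma^*$.

The $p$-pass keeps its first symbol, and from then on the unread string does not contain $p$. As soon as the kept string contains $p$, all further symbols are deleted. Hence the result has the form $Hp$, in which $p$ occurs only as a suffix. We write $H=F_p(G)$.

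Put $\rho(1)=0$ and $\rho(\ell)=(\ell-2)/(\ell-1)$ for $\ell\ge2$. This function is nondecreasing, and $\rho(\ell)\le\exp(-1/\ell)$.

**Lemma 1.** If $G$ is admissible for $p$, then $|F_p(G)|\le\rho(|p|)\,|G|$.

*Proof.* Let $\ell=|p|$ and $H=F_p(G)$. If $\ell=1$ then $H=\varepsilon$, so let $\ell\ge2$. Let $D$ be the number of deletions made before the kept string becomes $Hp$. Counting the symbols read gives $|H|+D\le|G|$.

Let $s$ be the number of symbols preceding the last occurrence of $p$ in the current string. Initially $s=0$. Consider one of the $D$ deletions, from $A\mid cB$ to $A\mid B$. Since $A$ does not contain $p$, we have $|A|\le s+\ell-1$. Since $B$ does not contain $p$, the new value of $s$ is at most $|A|-1$. So each deletion increases $s$ by at most $\ell-2$. Therefore
$$|H|\le(\ell-2)D\le(\ell-2)(|G|-|H|),$$
which is the claim. ∎

Now let $\pi$ be as in (1). Every $w\in L(\pi)$ has a factorization
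$$w=u\,G_0d_0\;p_1G_1d_1\cdots p_rG_rd_r\,v, \tag{2}$$
where $|d_j|=|X_j|$ for all $j$, and $G_j$ is admissible for $p_j$ when $j\ge1$. It is found by the usual greedy matching from the right: remove $v$ and $d_r$, take the last occurrence of $p_r$ in what remains, and continue. We call $G_0,\dots,G_r$ the *gaps* of $w$.

**Lemma 2.** One pass with the oracle of $L(\pi)$ transforms (2) into
$$u\,d_0\;H_1p_1d_1\cdots H_rp_rd_r\,v,\qquad H_j=F_{p_j}(G_j). \tag{3}$$

*Proof.* For $0\le j\le r$, split $\pi=\alpha_j\beta_j$ just before $X_j$. Put
$$A_0=u,\quad A_j=A_{j-1}d_{j-1}H_jp_j,\qquad R_r=d_rv,\quad R_{j-1}=d_{j-1}p_jG_jR_j .$$

We have $R_j\in L(\beta_j)$, and we claim that no proper suffix of $R_j$ is in $L(\beta_j)$. For $j=r$ this follows from the length. Suppose it holds for $j$, and match a suffix of $R_{j-1}$ to $\beta_{j-1}=X_{j-1}p_j\beta_j$. The image of $\beta_j$ covers $R_j$. By admissibility, $p_j$ is then matched at or before its displayed position. At least $|d_{j-1}|$ symbols precede it, so the suffix is all of $R_{j-1}$.

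Symmetrically, $A_j\in L(\alpha_j)$ and no proper prefix of $A_j$ is in $L(\alpha_j)$, because $p_j$ occurs in $H_jp_j$ only as a suffix. Since variables stand on both sides of $p_j$, it follows that for all strings $d,Y$ with $|d|=|X_{j-1}|$,
$$A_{j-1}\,d\,Y\,R_j\in L(\pi)\iff Y\text{ contains }p_j. \tag{4}$$

We now follow the pass. While fewer than $|u|$ symbols have been kept, the current string is $uY$ for a suffix $Y\in L(\beta_0)$ of $G_0R_0$. Indeed, an accepted deletion within the first $|u|$ positions leaves a string beginning with $u$, and this string must be $uY[2:]$. So the pass reaches a state $u\mid Y$ in which $Y$ ends with $R_0$. Since $\beta_0$ begins with a variable, the pass then deletes symbols until it reaches $A_0\mid R_0$.

Suppose it has reached $A_{j-1}\mid R_{j-1}$. Every symbol of $d_{j-1}$ is kept, by (4) with $Y=p_j[2:]G_j$. While $p_jG_j$ is read, (4) shows that the answers are those of the $p_j$-pass on $G_j$. Hence the pass reaches $A_j\mid R_j$. Finally all of $R_r$ is kept, since $A_rY\in L(\pi)$ implies $|Y|\ge|\beta_r|=|R_r|$. ∎

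**Example 1.** For $p=abac$ we have $F_p(bac)=ab$. For the pattern $x\,abac\,x'$, Lemma 2 therefore turns $a\cdot abac\cdot bac\cdot a$ into $a\cdot ab\cdot abac\cdot a$. This is the failure of Shrink found in [5, Example 1].

**Definition 2.** A string $p$ *leaks* if $F_p(G)\ne\varepsilon$ for some admissible $G$.

**Theorem 1.** Let $\pi\in\mu\Pi$. One pass yields a shortest string from every $w\in L(\pi)$ if and only if no inner component of $\pi$ leaks. This condition is decidable in time polynomial in $|\pi|$.

*Proof.* The surplus of (3) is $\sum_j|H_j|$, and any admissible strings may be used as gaps in (2). This proves the equivalence.

It remains to test a string $p$ of length $\ell\ge2$. The string leaks exactly when some $p$-pass keeps a symbol $c\ne p[i+1]$ in a state $p[:i]\mid cB$ with $1\le i<\ell$. We summarize the unread string by its overlap with $p$, in the manner of Knuth, Morris and Pratt [3]. For $B$ not containing $p$, let $\sigma(B)$ be the longest prefix of $B$ that is a suffix of $p$. Then:

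- for $i<\ell$, the string $p[:i]B$ contains $p$ if and only if $p[:i]\sigma(B)$ does;
- $cB$ contains $p$ if and only if $c\,\sigma(B)=p$, and otherwise $\sigma(cB)=\sigma(c\,\sigma(B))$.

Form a graph with a vertex $\top$ and vertices $(i,S)$, where $1\le i<\ell$ and $S$ is a proper, possibly empty, suffix of $p$. For each symbol $c$ and proper suffix $S'$ with $cS'\ne p$ and $\sigma(cS')=S$, draw an edge labelled $(c,S')$ from $(i,S)$ by the first rule that applies, if any:

1. to $(i,S')$, if $p[:i]S'$ contains $p$;
2. to $\top$, if $c\ne p[i+1]$;
3. to $(i+1,S')$, if $i+1<\ell$.

A $p$-pass witnessing a leak traces a path from $(1,p[2:])$ to $\top$. Conversely, let such a path have labels $(c_1,S_1),\dots,(c_k,S_k)$, and put $S_0=p[2:]$. By downward induction on $j$, the string $c_{j+1}\cdots c_kS_k$ does not contain $p$ and has $\sigma$-value $S_j$. Thus $c_1\cdots c_kS_k=p[2:]G$ with $G$ admissible, and the $p$-pass on $G$ follows the path. So leaking is a reachability problem on $O(\ell^2)$ vertices. ∎

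**Example 2.** The string $p=abab$ is critical in the sense of [5, Definition 1], with witnesses $w=ababbab$ and $i=4$. However, it does not leak. When a symbol $c$ is kept after $p[:i]$, with $1\le i<4$, some occurrence of $p$ starts in $p[:i]$ and covers $c$. For $p[:i]=a,\ ab,\ aba$ this forces $c=b,\ a,\ b$ respectively. Hence the sufficient condition of [5] is not necessary, even for $x\,abab\,x'$.

## 4 Bounding the numbers of passes and membership queries

By Lemma 2, surplus moves only to the left. The next lemma makes precise that it cannot use the same component twice.

**Lemma 3.** Let $\ell_1\ge\cdots\ge\ell_r$ be the lengths of the inner components of $\pi$. For every $w\in L(\pi)$,
$$\delta_t\le\delta_0\,\rho(\ell_1)\cdots\rho(\ell_t)\quad(0\le t\le r),\qquad \delta_{r+1}=0 .$$

*Proof.* Let $M_t(j)$ be the largest product of $t$ of the numbers $\rho(|p_1|),\dots,\rho(|p_j|)$ with distinct indices. Put $M_0(j)=1$, and $M_t(j)=0$ for $j<t$. Then $M_t$ is nondecreasing in $j$, and $\rho(|p_j|)M_t(j-1)\le M_{t+1}(j)$. It suffices to prove, for all $w$, that
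$$\delta_t\le\sum_{j=0}^r|G_j|\,M_t(j).$$
For $t=0$ this is an equality.

Let $G'_0,\dots,G'_r$ be the gaps of the string $w_1$ given by (3). We claim that
$$\sum_{i\ge j}|G'_i|\le\sum_{i>j}|H_i|\qquad(0\le j\le r). \tag{5}$$
For $j=0$ both sides equal $\delta_1$. Let $j\ge1$. By the proof of Lemma 2, the shortest suffix of $w_1$ in $L(\beta_{j-1})$ has length $|\beta_{j-1}|+\sum_{i\ge j}|G'_i|$. The suffix that starts $|X_{j-1}|$ symbols before the displayed $p_j$ in (3) also lies in $L(\beta_{j-1})$, and has length $|\beta_{j-1}|+\sum_{i>j}|H_i|$. This proves (5).

Apply the induction hypothesis to $w_1$, then (5) with summation by parts, and then Lemma 1:
$$\delta_{t+1}\le\sum_{j=0}^r|G'_j|M_t(j)\le\sum_{j=1}^r|H_j|M_t(j-1)\le\sum_{j=1}^r|G_j|M_{t+1}(j).\qquad∎$$

**Theorem 2.** If $\Delta\ge\sqrt n$, then
$$P(n,m)\le\sqrt{nU}+\sqrt n+1,\qquad Q(n,m)\le\sqrt{n(J+2n\Delta)}+m+2n(\sqrt n+1).$$

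*Proof.* Put $s_t=\sum_{i\le t}1/\ell_i$. Lemma 3 gives $\delta_t\le\Delta\exp(-s_t)$ for $t\le r$. Let $\tau$ be the largest $t\le r$ with $s_t\le U$. Then $\delta_{\tau+1}\le\sqrt n$, so $P(\pi,w)\le\tau+1+\sqrt n$. By the Cauchy–Schwarz inequality,
$$\tau^2\le s_\tau\sum_{i\le\tau}\ell_i\le nU.$$
This proves the first bound.

In the sum defining $Q(\pi,w)$, the term $t=0$ is at most $m$. There are at most $\sqrt n+1$ terms with $t>\tau$, each at most $2n$. The function $\psi(s)=n+\Delta\exp(-s)$ is decreasing, so the remaining terms total at most
$$\sum_{t=1}^\tau\psi(s_t)\le\Big(\sum_{t=1}^\tau\ell_t\Big)^{1/2}\Big(\sum_{t=1}^\tau\frac{\psi(s_t)^2}{\ell_t}\Big)^{1/2}\le\Big(n\int_0^U\psi(s)^2\,ds\Big)^{1/2}.$$
The integral is at most $n^2U+2n\Delta+\Delta^2/2$. ∎

## 5 Constructing a positive example that shrinks slowly

We first express what it means for one component to feed the next.

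**Definition 3.** A *link* from $G$ to $G'$ is a pair $(p,d)$ of nonempty strings such that $G$ is admissible for $p$ and
$$d\,F_p(G)=G'd'\quad\text{for some }d'\text{ with }|d'|=|d|.$$
Its *cost* is $|p|+|d|$. A *chain* is a sequence of nonempty strings $C_0,\dots,C_T$ with a link from each to the next. Its cost is the total cost of its links.

By Lemma 1, lengths decrease along a chain.

**Lemma 4.** If a chain $C_0,\dots,C_T$ costs less than $n$, then there are $\pi\in\mu\Pi$ of length $n$ and $w\in L(\pi)$ with $\delta_t=|C_t|$ for $0\le t\le T$. The components of $\pi$ are the strings $p$ of the links.

*Proof.* Let $(p_t,d_t)$ be the link from $C_{t-1}$ to $C_t$, with $d_tF_{p_t}(C_{t-1})=C_td'_t$. Take
$$\pi=X_Tp_T\cdots X_1p_1X_0,\qquad w=d_Tp_T\cdots d_1p_1\,C_0\,d'_0 .$$
Here $|X_t|=|d_t|$ for $t\ge1$, the length of $X_0$ is chosen so that $|\pi|=n$, and $d'_0=a^{|X_0|}$. By Lemma 2 and induction,
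$$w_t=d_Tp_T\cdots d_{t+1}p_{t+1}\;C_t\;d'_tp_t\cdots d'_1p_1d'_0,$$
and $C_t$ is the only nonempty gap of $w_t$. ∎

The following remark will be used to verify links.

**Remark 1.** Consider a state $A\mid cB$ of a $p$-pass in which $A$ is nonempty and does not contain $p$. Since $cB$ does not contain $p$ either, every occurrence of $p$ in $AcB$ covers $c$. Likewise, every occurrence in $AB$ covers the last symbol of $A$ and the first symbol of $B$. If such an occurrence starts at the last symbol of $A$, that symbol differs from $c$, for otherwise $cB$ would begin with $p$.

Our first links shorten every $a$-run of a periodic string by one. They spread this work over $h$ passes.

**Lemma 5.** Let $k\ge3$ and $h\ge2$, and put $z=bba^k$ and $y=bba^{k-1}$. For $N\ge1$ and $0\le f<h$, there is a chain of $h$ links from $z^{hN+f}$ to $y^{hN}$ of cost at most $(h^2+2h)|z|$.

*Proof.* The chain is $C_0=z^{hN+f}$ and $C_i=(y^iz^{h-i})^N$ for $1\le i\le h$. The link from $C_i$ to $C_{i+1}$ is $(p,b)$, where $p$ is defined by
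$$bp=\begin{cases}y\,z^{h-1}y\,z^h&(i=0),\\ y^{i+1}z^{h-i}&(1\le i<h).\end{cases}$$
The total cost is at most $\big((2h+1)+(h-1)(h+1)\big)|z|=(h^2+2h)|z|$.

Call $y$ and $z$ *blocks*, and suppose that the current string $W$ satisfies $bW\in\{y,z\}^*$. The string $p$ starts with $ba$ and ends with an $a$-run of the greatest possible length. Hence occurrences of $p$ in $W$ correspond exactly to occurrences of $bp$ in $bW$ as a sequence of blocks. In the situation of Remark 1, two kinds of deletion are rejected.

- *Deleting a $b$.* This leaves an isolated $b$. By Remark 1, an occurrence of $p$ would cover that symbol without starting at it. As $p$ ends with $a$, it would contain $aba$, which it does not.
- *Deleting an $a$ from a block $y$.* This leaves a run of length $k-2\ge1$, which an occurrence of $p$ would meet. But all $a$-runs of $p$ have length at least $k-1$.

Thus, until the kept string contains $p$, the only possible change is to turn a block $z$ of the current occurrence into $y$.

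*Case $i=0$.* For $0\le s\le N$, let stage $s$ be the string given by
$$bW=(yz^{h-1})^{s+1}\,y\,z^{h(N-s+1)+f}.$$
Only the last group of $z$'s has $h$ or more blocks, so $p$ occurs exactly once. Stage 0 is $pC_0$, and hence $C_0$ is admissible.

Changing a block in the group $z^{h-1}$ of the occurrence leaves no occurrence. Changing the $j$-th block of the last group, where $j\le h$, leaves an occurrence exactly when $j=h$ and $s<N$. That change produces stage $s+1$, with the scan in the last block $y$. So the pass goes through all the stages. In stage $N$ it keeps the occurrence and deletes what follows. Therefore $bF_p(C_0)p=(yz^{h-1})^N\,bp$.

*Case $1\le i<h$.* Let stage $s$ be given by
$$bW=(y^{i+1}z^{h-i-1})^s\;y^{i+1}z^{h-i}\;(y^iz^{h-i})^{N-s}.$$
The groups of $z$'s on the left are too short, and those on the right are preceded by exactly $i$ blocks $y$. So the middle factor is the only occurrence, and $C_i$ is admissible.

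Changing one of its blocks $z$ makes that group too short. A later group becomes usable exactly when the changed block is the last one and $s<N$. That change produces stage $s+1$, with the scan in the first block of the new occurrence. Therefore $bF_p(C_i)p=(y^{i+1}z^{h-i-1})^N\,bp$.

In both cases $bF_p(C_i)=C_{i+1}b$, as required. ∎

The runs cannot be shortened indefinitely. Two more links merge them in pairs.

**Lemma 6.** Let $K\ge2$, $N\ge1$ and $f\in\{0,1\}$. There is a chain of two links from $(bba^K)^{2N+f}$ to $(bba^{2K})^N$ of cost $10K+15$.

*Proof.* In this proof the blocks are $z=bba^K$ and $y=ba^K$.

For the first link take $p=a\,yzyz^2$ and $d=bba^{K-1}$. In a string of $a\{y,z\}^*$, occurrences of $p$ correspond to occurrences of the block sequence $yzyz^2$. In the situation of Remark 1, two kinds of deletion are rejected.

- *Deleting an $a$.* This leaves a run of length $K-1$, which an occurrence of $p$ would meet. Apart from its first symbol, $p$ has only $a$-runs of length $K$. So the occurrence would start at the last symbol of the shortened run. That symbol would be the last kept symbol and would equal the deleted one, contrary to Remark 1.
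- *Deleting the $b$ of a block $y$.* An occurrence of $p$ would cover the two middle symbols of a run $a^{2K}$. As $p$ starts with $ab$, it would contain $a^{K+1}$, which it does not.

So again the only possible change is from $z$ to $y$. The block analysis of the case $i=0$ in Lemma 5 applies with $h=2$. It shows that $z^{2N+f}$ is admissible and that $F_p(z^{2N+f})\,a=a(yz)^N$. Since $da=z$, we get $dF_p(z^{2N+f})=(zy)^Nd$. This link costs $6K+10$.

For the second link take $p=a^{2K}zy$ and $d=bb$. Let stage $s$ be $(a^{2K}bb)^s\,p\,(zy)^{N-s}$. An occurrence of $p$ is a run $a^{2K}$ followed by $zy$, so the displayed one is unique and $(zy)^N$ is admissible.

Suppose we delete a symbol of this occurrence other than its isolated $b$. No new run of length $2K$ arises. The first run of the occurrence is either shortened or no longer followed by $zy$. Each earlier run $a^{2K}$ is still followed by $bba^{K+1}$. Hence the deletion is rejected. Deleting the isolated $b$ is accepted exactly when $s<N$, and produces stage $s+1$ with the scan in the first run of the new occurrence.

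Thus $F_p((zy)^N)=(a^{2K}bb)^N$, and $dF_p((zy)^N)=(bba^{2K})^Nd$. This link costs $4K+5$. ∎

It remains to choose $h$ at each use of Lemma 5. We do so in a way that makes the Cauchy–Schwarz inequalities in Theorem 2 nearly tight.

**Lemma 7.** Let $\varphi(\xi)$ be either the constant function $1$ or the function $n+\xi$. Let $0<\xi_*\le\Delta/2$, and put
$$I=\int_{\xi_*}^{\Delta}\varphi(\xi)^2\frac{d\xi}{\xi},\qquad\kappa=\sqrt{n/I}.$$
Suppose that $K$ is an integer larger than a suitable absolute constant and that
$$K^2\le\kappa\,\varphi(\xi)\le\xi/K^2\qquad(\xi_*\le\xi\le\Delta). \tag{6}$$
Then there is a chain $C_0,\dots,C_T$ of cost less than $n$ with $|C_0|\le\Delta$ and
$$\sum_{t=1}^T\varphi(|C_t|)\ge\big(1-O(K^{-1/2})\big)\sqrt{nI}.$$
The implied constants, here and in the proof, are absolute.

*Proof.* By (6), $\xi_*\ge K^4$. Put $\gamma=1-K^{-1/2}$. Start with the longest power of $bba^{2K}$ whose length is at most $\Delta$, and proceed in rounds.

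Round $j$ starts with a power of $bba^k$, where $K<k\le2K$. Let $\xi_j$ be its length and let $q_j=k+2$. If $\xi_j<\xi_*$, stop. Otherwise apply Lemma 5 with
$$h_j=\lfloor\gamma\kappa\,\varphi(\xi_j)/q_j\rfloor .$$
If $k=K+1$, also apply Lemma 6, which restores $k=2K$. We call such a round *merging*. Every $K$-th round is merging.

By (6), we have $h_j\ge K/5$ and $h_jq_j\le\xi_j/K^2$. In particular, there are enough blocks for both lemmas to apply. The remainders $f$ discard a fraction $O(K^{-2})$ of the string. Hence
$$\xi_{j+1}/\xi_j=1-\nu_j/q_j+O(K^{-2}),$$
where $\nu_j=2$ in a merging round and $\nu_j=1$ otherwise. Since $\theta\varphi(\xi)\le\varphi(\theta\xi)\le\varphi(\xi)$ for $0<\theta\le1$, it follows that
$$\int_{\xi_{j+1}}^{\xi_j}\varphi(\xi)^2\frac{d\xi}\xi=\big(1+O(1/K)\big)\,\nu_j\,\frac{\varphi(\xi_j)^2}{q_j}. \tag{7}$$

Let $Z=\sum_j\varphi(\xi_j)^2/q_j$, summed over the rounds performed. The term of a merging round is at most twice each of the preceding $K-1$ terms. So merging rounds contribute $O(Z/K)$.

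The first and last strings have lengths $(1-O(1/K))\Delta$ and $(1-O(1/K))\xi_*$. The integrals in (7) therefore sum to $I+O(\varphi(\Delta)^2/K)$. Integration over $[\Delta/2,\Delta]$ shows that $I\ge\frac{\ln2}4\varphi(\Delta)^2$. Consequently $Z=(1+O(1/K))\,I$.

We have $h_j=(1+O(1/K))\,\gamma\kappa\varphi(\xi_j)/q_j$. The cost of the chain is thus at most
$$\sum_j\big((h_j^2+2h_j)q_j+10K+15\big)=(1+O(1/K))\,\gamma^2\kappa^2Z=(1+O(1/K))\,\gamma^2n,$$
which is less than $n$ for large $K$. Round $j$ adds at least $h_j$ strings of length at least $\xi_{j+1}$. Hence
$$\sum_{t=1}^T\varphi(|C_t|)\ge\sum_jh_j\varphi(\xi_{j+1})=(1+O(1/K))\,\gamma\kappa Z\ge\big(1-O(K^{-1/2})\big)\sqrt{nI}.\qquad∎$$

**Theorem 3.** Let $|\Sigma|\ge2$, and let $n$ and $m$ vary so that $n\to\infty$ and $(m-n)/\sqrt n\to\infty$. Then
$$Q(n,m)=(1+o(1))\sqrt{\,n^3\ln\frac{m-n}{\sqrt n}+\frac{n(m-n)^2}{2}\,}.$$
If in addition $\ln m=o(n)$, then
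$$P(n,m)=(1+o(1))\sqrt{\,n\ln\frac{m-n}{\sqrt n}\,}.$$

*Proof.* The claims are $Q(n,m)\sim\sqrt{nJ}$ and $P(n,m)\sim\sqrt{nU}$, and we have $U\to\infty$. Since $J\ge n\Delta\sqrt{2U}$, we have $n\Delta=o(J)$. Also $m$ and $n^{3/2}$ are $o(\sqrt{nJ})$. So the upper bounds follow from Theorem 2.

For the lower bounds, fix a large $K$. We check that Lemma 7 eventually applies, use Lemma 4, and then let $K\to\infty$.

*Passes.* Take $\varphi=1$ and $\xi_*=K^3\sqrt n$. Then $\Delta/\xi_*\to\infty$ and $I=U-3\ln K\sim U$. We have $\kappa=o(\sqrt n)$, and $\kappa\to\infty$ because $U=o(n)$. So (6) eventually holds, and
$$P(n,m)\ge T\ge(1-O(K^{-1/2}))\sqrt{nI}.$$

*Queries.* Take $\varphi(\xi)=n+\xi$ and $\xi_*=K^3\max\{\sqrt n,\Delta/\sqrt n\}$. Then $\Delta/\xi_*\to\infty$, and
$$I=n^2\big(U-3\ln K-\ln\max\{1,\Delta/n\}\big)+2n(\Delta-\xi_*)+\tfrac12(\Delta^2-\xi_*^2).$$
As $n^2\ln\max\{1,\Delta/n\}\le n\Delta=o(J)$, we obtain $I\sim J$.

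From $J\ge n^2U$ we get $\kappa=o(n^{-1/2})$. Thus $\kappa\varphi(\xi)/\xi\le\kappa n/\xi_*+\kappa=o(1)$, which gives the right inequality of (6). For the left inequality there are two cases.

- If $\Delta^2\ge n^2U$, then $J\le2\Delta^2$, and $\kappa\xi_*\ge(1-o(1))K^3/\sqrt2\ge K^2$.
- If $\Delta^2<n^2U$, then $J\le2n^2U$. Since $U\le\Delta$, we have $\Delta<n^2$ and hence $U\le2\ln n$. So $\kappa n\ge(1-o(1))\sqrt{n/(4\ln n)}\to\infty$.

So (6) eventually holds, and
$$Q(n,m)\ge\sum_{t=1}^T(n+|C_t|)\ge(1-O(K^{-1/2}))\sqrt{nI}.\qquad∎$$

**Corollary 1.** For $|\Sigma|\ge2$,
$$P(m)=(1+o(1))\sqrt{\tfrac12\,m\ln m},\qquad Q(m)=(1+o(1))\sqrt{\tfrac12\,m^3\ln m}.$$

*Proof.* For $m\ge3$, the function $n\ln(m/\sqrt n)$ increases on $1\le n\le m$. Hence $nU\le\frac12m\ln m$. If $\Delta<\sqrt n$, then $P(n,m)\le\Delta<\sqrt m$. Together with Theorem 2, this gives
$$P(m)\le\sqrt{\tfrac12m\ln m}+\sqrt m+1 .$$
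Moreover $Q(m)\le m(P(m)+1)$. For the lower bounds, apply Theorem 3 with $\Delta=\lceil m/\ln m\rceil$, for which $n\sim m$ and $U\sim\frac12\ln m$. ∎

## 6 Restricting the component size

For patterns in $\mu\Pi[3]$, one pass always yields a shortest string [5, Theorems 4 and 5]. We show that over three symbols the number of passes is already unbounded for $\mu\Pi[4]$.

**Lemma 8.** Let $p=ab^{l-3}ac$ with $l\ge4$ and $c\notin\{a,b\}$, or let $p=a^{l-3}bab$ with $l\ge6$. Put $V=p[2:]$, and let $G$ be the prefix of length $\xi$ of $VVV\cdots$. Then $G$ is admissible for $p$, and
$$|F_p(G)|=(l-2)\lfloor\xi/(l-1)\rfloor .$$

*Proof.* Write $G=V^NR$, where $R$ is a proper prefix of $V$, and put $Y=p[:l-2]$. Let stage $s$ be $Y^s\,p\,V^{N-s}R$. For $s<N$, deleting the last symbol of the displayed $p$ produces stage $s+1$, because $YaV=Yp$. The scan is then at the second symbol of the new occurrence. It suffices to show that the displayed occurrence is unique and that every other deletion inside it is rejected.

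Let $p=ab^{l-3}ac$. Consecutive symbols $c$ have only $l-2$ symbols between them, so only the first $c$ can end an occurrence. After deleting an $a$ or a $b$ from the displayed $p$, that $c$ is no longer preceded by $ab^{l-3}a$. If $s=N$, deleting the $c$ leaves no $c$.

Let $p=a^kbab$, where $k=l-3\ge3$. Each $a$-run before the displayed $p$ is followed by $baa$, also after one deletion inside $p$. Each $a$-run after it is shorter than $k$. So the occurrence is unique. The deletions behave as follows.

- Deleting from the first run of $p$ makes that run too short.
- Deleting the first $b$ gives $a^{k+1}b$ followed by $V^{N-s}R$, which does not begin with $ab$.
- Deleting the isolated $a$ gives $a^kbb$.
- For $s=N$, deleting the last $b$ gives $Y^{N+1}aR$, where $aR$ is a proper prefix of $p$.

None of the resulting strings contains $p$. ∎

**Theorem 4.** Fix $l\ge4$ if $|\Sigma|\ge3$, or $l\ge6$ if $|\Sigma|=2$. Put $\lambda=(l-1)/(l-2)$. Over all $\pi\in\mu\Pi[l]$ and $w\in L(\pi)$ with $|w|\le m$,
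$$\max P(\pi,w)=\log_\lambda m+O_l(1),\qquad\max Q(\pi,w)=(1+o(1))\,m\log_\lambda m .$$

*Proof.* Lemma 3 gives $\delta_t\le m\lambda^{-t}$, which proves both upper bounds.

For the lower bounds, choose an integer $\xi_0$ with $1\le\xi_0\le m/(2l)$, and put $\xi_{t+1}=(l-2)\lfloor\xi_t/(l-1)\rfloor$. Then
$$\xi_0\lambda^{-t}-l^2\le\xi_t\le\xi_0\lambda^{-t}.$$
So the last index $T$ with $\xi_T>0$ is $\log_\lambda\xi_0+O_l(1)$. Also $T\le\xi_0$.

With $p$ and $V$ as in Lemma 8, let $C_t$ be the prefix of length $\xi_t$ of $VVV\cdots$. Since $|F_p(C_t)|=|C_{t+1}|$, the pair $(p,C_{t+1})$ is a link from $C_t$ to $C_{t+1}$, with $d'=F_p(C_t)$. The chain costs at most
$$lT+(l-2)\xi_0\le(2l-2)\xi_0<m-\xi_0.$$
Lemma 4 with $n=m-\xi_0$ gives a pattern in $\mu\Pi[l]$ and an example of length $m$ with $P(\pi,w)>T$ and $Q(\pi,w)\ge(m-\xi_0)T$. Take $\xi_0=\lfloor m/(2l)\rfloor$ for the first claim and $\xi_0=\lfloor m/\ln m\rfloor$ for the second. ∎

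## 7 Conclusion

We have determined the worst-case behavior of FindShortest on regular pattern languages. It always uses a subquadratic number of queries, and it can need a superlinear number even over two symbols. Table 1 collects the bounds in terms of the example length. Theorem 3 gives the dependence on the pattern length.

| component size | passes that change the string | membership queries |
|---|---|---|
| at most 3 [5] | at most 1 | at most $2m$ |
| at most $l$, for fixed $l\ge4$ ($l\ge6$ if $\Sigma$ is binary) | $\log_\lambda m+O_l(1)$ | $\sim m\log_\lambda m$ |
| unrestricted | $\sim\sqrt{\frac12m\ln m}$ | $\sim\sqrt{\frac12m^3\ln m}$ |

Table 1: The worst case of FindShortest on examples of length at most $m$, where $\lambda=(l-1)/(l-2)$.

The binary cases $l=4$ and $l=5$ are not settled here. It would also be interesting to know whether a bounded number of passes suffices when the direction of the scan alternates, since our construction relies on the surplus always moving the same way.
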